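\documentclass[preprint,aps]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Prob}{\operatorname{Prob}}
\begin{document}
\title{A short proof of the universal spectral correlator\\ for regular one-cut ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Beenakker's formula for the smoothed two-point correlator of Wigner-Dyson ensembles is deduced from the law of large numbers, one integration by parts, and the positive correlation of the ordered eigenvalues. The proof covers every $\beta>0$, fixed and free boundaries, and $C^1$ linear statistics. It assumes a confining $C^2$ potential whose spectrum fills one interval, without outliers, with a density that is a positive $C^2$ function times the usual square-root factors.
\end{abstract}
\maketitle

\section{Introduction}

The eigenvalues of a large random matrix repel so strongly that a smooth linear statistic $A_f=\sum_{i=1}^N f(\lambda_i)$ fluctuates by an amount of order one. We wish to obtain these fluctuations from the Wigner-Dyson distribution
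\begin{equation}
P=Z^{-1}e^{-\beta W},\qquad
W=-\sum_{i<j}\ln|\lambda_i-\lambda_j|+N\sum_i V(\lambda_i),
\label{P}
\end{equation}
where $\lambda_1<\dots<\lambda_N$ range over a closed interval $I$, bounded or not. The three symmetry classes have $\beta=1,2,4$, but any $\beta>0$ is allowed here. Suppose that for large $N$ the eigenvalues fill a finite interval $[a,b]$. The boundary $a$ or $b$ is called \emph{fixed} if it is an end point of $I$, and \emph{free} otherwise. The two-point function $K_2$ is defined by
\begin{equation}
\Cov(A_f,A_g)=-\int\! d\lambda\int\! d\mu\, f(\lambda)g(\mu)K_2(\lambda,\mu),
\label{K2def}
\end{equation}
and to smooth it means to let $N\to\infty$ with $f$ and $g$ held fixed.

Br\'ezin and Zee \cite{BZ} found that for $\beta=2$ and even polynomial potentials the smoothed correlator depends on $V$ only through the end points (see also Ref.~\cite{AJM}). Beenakker \cite{Bee} extended this to general $V$, to the other symmetry classes, and to both kinds of boundary. His formula is
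\begin{equation}
K_2(\lambda,\mu)=\frac{1}{\beta\pi^2 s(\lambda)}\,
\frac{\partial^2}{\partial\lambda\,\partial\mu}
\Bigl(s(\mu)\ln|\lambda-\mu|\Bigr),\qquad
s(\lambda)=\sqrt{(\lambda-a)(b-\lambda)},
\label{K2}
\end{equation}
with derivatives in the sense of distributions. Insert it into Eq.~(\ref{K2def}) and move $\partial/\partial\mu$ onto $g$. Since the principal value $\mathcal P\!\int_a^b d\lambda/[s(\lambda)(\lambda-\mu)]$ is zero, the assertion becomes
\begin{equation}
\lim_{N\to\infty}\Cov(A_f,A_g)=\mathcal C(f,g)\equiv
\frac{1}{\beta\pi^2}\int_a^b\! d\lambda\int_a^b\! d\mu\,
\frac{s(\mu)}{s(\lambda)}\,f[\lambda,\mu]\,g'(\mu).
\label{main}
\end{equation}
Here and below
\[
f[\lambda,\mu]=\frac{f(\lambda)-f(\mu)}{\lambda-\mu}
=\int_0^1\!dt\,f'\bigl(t\lambda+(1-t)\mu\bigr).
\]

The derivation in Ref.~\cite{Bee} is formal. It differentiates the large-$N$ relation between density and potential, without estimating the derivative of the remainder. Rigorous proofs for general $\beta$ start instead from an exact identity, the loop equation, or from the corresponding change of variables. Their main labor is to control a term that is quadratic in the density fluctuations. For polynomial or analytic $V$, Johansson \cite{Joh} and Borot and Guionnet \cite{BG} first obtain a rough fluctuation bound and then improve it by means of the loop equations. For smooth $V$ and free boundaries, Bekerman, Lebl\'e, and Serfaty \cite{BLS} use energy estimates, together with an expansion of $\ln Z$ to order $N$ or a bootstrap. Lambert, Ledoux, and Webb \cite{LLW} use a rigidity theorem for the eigenvalues. For the gaussian potential and $\beta\le2$, Zhang \cite{Zha} reaches much rougher $f$ by adding inequalities from the theory of Lorentzian polynomials.

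Our aim is to prove Eq.~(\ref{main}), under the one-interval and regularity assumptions listed in Sec.~\ref{method}, without any preliminary estimate of the size of the fluctuations. The ordered eigenvalues are positively correlated, whatever the potential. It follows that a function with small partial derivatives fluctuates much less than the trace $\sum_i\lambda_i$. The quadratic term has small partial derivatives, by the law of large numbers. The loop equation for the trace therefore closes on itself, and this settles all other linear statistics too.

The ingredients are known. Positive correlation is an instance of the FKG inequality \cite{FKG,KR}. It was observed for Wishart matrices by Dykstra and Hewett \cite{DH}, and for general $\beta$ by Baslingker, Krishnapur, and Madiman \cite{BKM}. The comparison with the sum of the variables is an idea of Newman \cite{New}. The closest precedent for our method is the work of Liu and Zhang \cite{LZ} on gap probabilities, where loop equations and positive correlation together give mean and variance bounds in Laguerre and circular ensembles. What is new, as far as we know, is that this combination yields the limit (\ref{main}) for a general potential directly from the law of large numbers.

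\section{Method of positive correlations}
\label{method}

We make three assumptions. ``Near $[a,b]$'' means on some neighborhood of $[a,b]$ in $I$, independent of $N$.
\begin{itemize}
\item[(A)] The potential $V:I\to(-\infty,\infty]$ is continuous, and is finite and $C^2$ near $[a,b]$. If $I$ is unbounded, then $\liminf_{|\lambda|\to\infty}V(\lambda)/\ln|\lambda|>1$.
\item[(B)] There is a probability density $\rho$ on $[a,b]$ such that $V(\lambda)-\int_a^b d\mu\,\rho(\mu)\ln|\lambda-\mu|$ is constant on $[a,b]$ and strictly larger on the rest of $I$.
\item[(C)] One has $\rho(\lambda)=h(\lambda)(\lambda-a)^{\pm1/2}(b-\lambda)^{\pm1/2}$, with $h$ positive and $C^2$ on $[a,b]$. The exponent is $-1/2$ at a fixed boundary and $+1/2$ at a free one.
\end{itemize}
The single interval, the non-vanishing density, and the two edge exponents are the setting of Ref.~\cite{Bee}. That paper does not specify conditions of smoothness or confinement. Ours are implied by those that Refs.~\cite{BG,BLS,LLW} impose in this setting, and $V$ need not be convex. We also allow $V$ in Eq.~(\ref{P}) to be replaced by $V_N=V+v_N$, where $v_N\to0$ uniformly on $I$ and in $C^2$ near $[a,b]$.

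\medskip
\noindent\textbf{Theorem.} \emph{Let $\beta>0$ and assume (A)--(C). Then Eq.~(\ref{main}) holds for all polynomially bounded Borel functions $f,g$ on $I$ that are $C^1$ near $[a,b]$.}

\medskip
\emph{1. Restriction to a box.} Define $\gamma_i\in[a,b]$ by $\int_a^{\gamma_i}d\mu\,\rho(\mu)=i/N$. We use the law of large numbers in its usual form: for every $\delta>0$ there is a $c>0$ such that, for large $N$,
\begin{equation}
\Prob\bigl(\max_i|\lambda_i-\gamma_i|>\delta\bigr)\le e^{-cN},
\label{lln}
\end{equation}
and each moment of $\max_i|\lambda_i|$ stays bounded as $N\to\infty$. The standard proof is recalled in the Appendix. If $\delta_N\to0$ slowly enough, the box
\[
B=\{(\lambda_1,\dots,\lambda_N)\in I^N:\ |\lambda_i-\gamma_i|\le\delta_N\text{ for all }i\}
\]
thus has probability at least $1-N^{-6}$. A subscript $B$ will denote conditioning on $B$. By the Cauchy-Schwarz inequality,
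\begin{equation}
\Cov(F,G)=\Cov_B(F,G)+O(1/N)\quad\text{if }\ \langle F^4\rangle,\langle G^4\rangle=O(N^4).
\label{cond}
\end{equation}
This applies to $A_f$ and $A_g$. Only the values of $f$ and $g$ near $[a,b]$ matter, therefore, and we may take both to be $C^1$ with compact support.

If $u$ is continuous near $[a,b]^2$, then replacing each $\lambda_j$ by $\gamma_j$ gives a Riemann sum, so that
\begin{equation}
\frac1N\sum_j u(\lambda_i,\lambda_j)=\int_a^b\!d\mu\,\rho(\mu)\,u(\gamma_i,\mu)+o(1),
\label{riemann}
\end{equation}
uniformly on $B$ and in $i$.

\medskip
\emph{2. Comparison with the trace.} The conditioned density is proportional to
\begin{equation}
\prod_i w_i(\lambda_i)\prod_{i<j}(\lambda_j-\lambda_i)_+^{\beta},
\label{form}
\end{equation}
where $x_+=\max(x,0)$ and the weights $w_i\ge0$ are integrable. For any probability density of this form on a bounded box,
\begin{equation}
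\Cov(F,G)\ge0\quad\text{if $F,G$ are bounded and nondecreasing in each variable.}
\label{fkg}
\end{equation}

We include the usual induction on $N$. For one variable, with any distribution, Eq.~(\ref{fkg}) follows by averaging $[F(x)-F(y)][G(x)-G(y)]\ge0$ over independent $x$ and $y$. For $N>1$, condition on $\lambda_N=t$. The other variables again have a density of the form (\ref{form}), so the conditional covariance is nonnegative. For $t<t'$, the conditional density at $t$ is proportional to that at $t'$ times
\[
\chi=\prod_{i<N}\Bigl(\frac{t-\lambda_i}{t'-\lambda_i}\Bigr)^{\beta},
\]
where a factor is read as zero if $\lambda_i\ge t$. The function $\chi$ is bounded and nonincreasing in each variable. The induction hypothesis at $t'$ then gives
\[
\langle F(\cdot,t)\rangle_t=\frac{\langle F(\cdot,t)\chi\rangle_{t'}}{\langle\chi\rangle_{t'}}
\le\langle F(\cdot,t)\rangle_{t'}\le\langle F(\cdot,t')\rangle_{t'}.
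\]
So the conditional means of $F$ and $G$ are nondecreasing in $t$, and their covariance is nonnegative by the one-variable case. Adding to it the mean of the conditional covariance proves Eq.~(\ref{fkg}).

Now let $S=\sum_i\lambda_i$ and $\sigma_N^2=\Var_B S$. For a $C^1$ function on $B$ put $\|F\|=\max_i\sup_B|\partial_iF|$. Both functions $\|F\|S\pm F$ are nondecreasing in each variable, so their covariance $\|F\|^2\sigma_N^2-\Var_BF$ is nonnegative. By the Cauchy-Schwarz inequality,
\begin{equation}
|\Cov_B(F,G)|\le\|F\|\,\|G\|\,\sigma_N^2.
\label{key}
\end{equation}

\medskip
\emph{3. Integration by parts.} Let $\psi$ be a $C^2$ function on $I$ that vanishes at any finite end point of $I$ and has compact support in the neighborhood where the potentials are $C^2$. Differentiation of Eq.~(\ref{P}) gives $\sum_i\partial_i[\psi(\lambda_i)P]=-\beta N\Phi P$, with
\begin{equation}
\Phi=\sum_i\psi(\lambda_i)V_N'(\lambda_i)-\frac1{2N}\sum_{i,j}\psi[\lambda_i,\lambda_j]
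+\Bigl(\frac12-\frac1\beta\Bigr)\frac1N\sum_i\psi'(\lambda_i).
\label{Phi}
\end{equation}
Integrate this identity against $1$ and against $A_g$. There are no boundary terms, because $P$ vanishes where two eigenvalues meet and $\psi$ vanishes at the ends of $I$. (The singularities $|\lambda_i-\lambda_j|^{\beta-1}$ are integrable.) We obtain $\langle\Phi\rangle=0$ and the loop equation
\[
\Cov(\Phi,A_g)=\frac{1}{\beta N}\Bigl\langle\sum_i\psi(\lambda_i)g'(\lambda_i)\Bigr\rangle .
\]
Since $\Phi=O(N)$ everywhere, Eqs.~(\ref{cond}) and (\ref{riemann}) turn this into
\begin{equation}
\Cov_B(\Phi,A_g)=\frac1\beta\int_a^b\!d\mu\,\rho(\mu)\psi(\mu)g'(\mu)+o(1).
\label{loop}
\end{equation}

\medskip
\emph{4. Choice of $\psi$.} Let $p$ be a polynomial. Then
\begin{equation}
q(\mu)=\frac1{\pi^2}\int_a^b\!d\lambda\,\frac{p[\lambda,\mu]}{s(\lambda)}
\quad\text{satisfies}\quad
\mathcal P\!\int_a^b\!d\mu\,\frac{s(\mu)q(\mu)}{\lambda-\mu}=p(\lambda)+\text{const}
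\label{invert}
\end{equation}
on $(a,b)$, and $q$ is again a polynomial. By scaling and linearity it suffices to check this for $[a,b]=[-1,1]$ and the Chebyshev polynomials $p=T_n$, $n\ge1$. In that case it is the pair of tabulated integrals \cite{AS}
\[
\mathcal P\!\int_{-1}^1\!\frac{T_n(\lambda)\,d\lambda}{(\lambda-\mu)\sqrt{1-\lambda^2}}=\pi U_{n-1}(\mu),\qquad
\mathcal P\!\int_{-1}^1\!\frac{\sqrt{1-\mu^2}\,U_{n-1}(\mu)\,d\mu}{\lambda-\mu}=\pi T_n(\lambda).
\]

Take $\psi=sq/\rho$ on $[a,b]$. By (C) this function is $C^2$ and vanishes at a fixed boundary. Continue it past each free boundary in any way permitted in step~3. With this choice the right-hand side of Eq.~(\ref{loop}) is $\mathcal C(p,g)+o(1)$.

Differentiating (B) gives $V'(\lambda)=\mathcal P\!\int_a^b d\mu\,\rho(\mu)/(\lambda-\mu)$ on $(a,b)$. Hence, by Eq.~(\ref{invert}),
\begin{equation}
\psi(\lambda)V'(\lambda)-\int_a^b\!d\mu\,\rho(\mu)\psi[\lambda,\mu]=p(\lambda)+\text{const}.
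\label{linear}
\end{equation}
Both sides are $C^1$ on the closed interval, because $u(\lambda,\mu)=\partial\psi[\lambda,\mu]/\partial\lambda$ is continuous. From Eqs.~(\ref{Phi}) and (\ref{riemann}), and the derivative of Eq.~(\ref{linear}) at $\gamma_i$, we find
\begin{equation}
\partial_i\Phi=(\psi V_N')'(\lambda_i)-\frac1N\sum_ju(\lambda_i,\lambda_j)+O(1/N)=p'(\gamma_i)+o(1),
\label{grad}
\end{equation}
uniformly on $B$ and in $i$.

\medskip
\emph{5. Closing the equation.} Write $|\cdot|_\infty$ for the maximum norm on $[a,b]$. Equation~(\ref{grad}) shows that $\|A_f-\Phi\|\le|f'-p'|_\infty+o(1)$. Also $\|A_g\|\le|g'|_\infty+o(1)$. Split $A_f=\Phi+(A_f-\Phi)$, and apply Eq.~(\ref{loop}) to the first part and Eq.~(\ref{key}) to the second. For fixed $f,g,p$ the result is
\begin{equation}
\bigl|\Cov_B(A_f,A_g)-\mathcal C(p,g)\bigr|
\le\bigl(|f'-p'|_\infty|g'|_\infty+o(1)\bigr)\,\sigma_N^2+o(1).
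\label{close}
\end{equation}

First take $f=g=p=\lambda$ near $[a,b]$. Since $\int_a^b d\lambda/s(\lambda)=\pi$ and $\int_a^b d\mu\,s(\mu)=\pi(b-a)^2/8$, the inequality reads
\[
|\sigma_N^2-\sigma^2|\le o(1)\,\sigma_N^2+o(1),\qquad\sigma^2=\frac{(b-a)^2}{8\beta}.
\]
Each $\sigma_N$ is finite, so $\sigma_N^2\to\sigma^2$.

Now take general $f$ and $g$. The same two integrals give $|\mathcal C(f-p,g)|\le\sigma^2|f'-p'|_\infty|g'|_\infty$. Together with Eqs.~(\ref{cond}) and (\ref{close}) this yields
\[
\limsup_{N\to\infty}\bigl|\Cov(A_f,A_g)-\mathcal C(f,g)\bigr|\le2\sigma^2|f'-p'|_\infty|g'|_\infty .
\]
By the Weierstrass approximation theorem, $p$ can be chosen to make the right-hand side arbitrarily small. This proves the theorem.

\section{Conclusion}

Under assumptions (A)--(C), the passage from the mean density to the correlator (\ref{K2}) rests on the single inequality (\ref{key}). No rate of convergence for $\delta_N$ was needed. Nor did we have to solve Eq.~(\ref{linear}) outside $[a,b]$, since continuity accounts for the eigenvalues just beyond a free boundary. Fixed and free boundaries are treated by the same formula $\psi=sq/\rho$: the divergence of $\rho$ at a fixed boundary supplies the zero of $\psi$ that the integration by parts requires.

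The Laguerre and Jacobi ensembles carry an extra weight $(\lambda-a)^\alpha$ at a fixed boundary $a$, with $\alpha>-1$ independent of $N$, and similarly at $b$. The theorem holds with such weights as well. They preserve the form (\ref{form}), and they produce no boundary term because $\psi(a)=0$. They add to $\Phi$ the term $-(\alpha/\beta N)\sum_i\psi[\lambda_i,a]$, whose partial derivatives are $O(1/N)$. The Appendix applies with $d\lambda$ replaced by $(\lambda-a)^\alpha d\lambda$.

Some restriction on the potential is unavoidable, since for a spectrum made of several intervals the covariance in general has no limit \cite{Pas,Shc}. We make no claim for critical potentials that violate (B) or (C), or for non-logarithmic interactions. The longer methods also give information that we have not sought, such as the $1/N$ expansion \cite{BG} and rates of convergence \cite{BLS,LLW}.

The vanishing of the higher smoothed correlations, argued in Refs.~\cite{Bee,Pol}, follows from the theorem. Assume (A)--(C), and let $f$ be bounded on $I$ and $C^2$ near $[a,b]$. Multiplying $P$ by $e^{tA_f}$ adds $-tf/\beta N$ to the potential, which is an admissible $v_N$ for every bounded sequence $t=t_N$. The variance of $A_f$ in the modified ensemble therefore tends to $\mathcal C(f,f)$, uniformly for bounded $t$. This variance is the second derivative of $\ln\langle e^{tA_f}\rangle$, and integrating twice gives
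\[
\lim_{N\to\infty}\ln\bigl\langle e^{t(A_f-\langle A_f\rangle)}\bigr\rangle=\tfrac12t^2\,\mathcal C(f,f)
\quad\text{for all real }t.
\]
Thus $A_f-\langle A_f\rangle$ has a gaussian limit, and its cumulants of order three and higher tend to zero. By polarization, so do the joint cumulants of three or more such statistics.

\appendix*
\section{The law of large numbers}

For completeness we prove Eq.~(\ref{lln}) and the moment bound, following the standard large-deviation arguments \cite{BAG,Joh,BG}. Two classical facts of potential theory are used \cite{ST}.
\begin{itemize}
\item[(i)] The arcsine density $\omega=1/(\pi s)$ satisfies $\int_a^b d\lambda\,\omega(\lambda)\ln|\lambda-\mu|\ge\kappa\equiv\ln\frac{b-a}{4}$ for all real $\mu$, with equality on $[a,b]$.
\item[(ii)] If $\nu\ne0$ is the difference of two compactly supported probability measures of finite logarithmic energy, then $-\iint\ln|\lambda-\mu|\,d\nu\,d\nu>0$.
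\end{itemize}
The function $U(\lambda)=\int_a^b d\mu\,\rho(\mu)\ln|\lambda-\mu|$ is continuous. Add a constant to $V$ so that $V=U$ on $[a,b]$. Write $m_N=N^{-1}\sum_i\delta_{\lambda_i}$. Until the last paragraph the eigenvalues are labeled in random order, and $N$ is large.

Given the other eigenvalues, $\lambda_1$ has a density proportional to $e^{\beta N\phi}$, where
\[
\phi(\lambda)=\frac1N\sum_{j\ge2}\ln|\lambda-\lambda_j|-V_N(\lambda).
\]
By (i) we have $\int V\omega=\int U\omega=\kappa$, and hence $\int\phi\,\omega\ge-o(1)$, uniformly in the $\lambda_j$. Jensen's inequality gives $\ln\int_Ie^{\beta N\phi}\ge\beta N\int\phi\,\omega-\int\omega\ln\omega\ge-o(N)$. The conditional density is therefore at most
\begin{equation}
e^{\beta N\phi(\lambda)+o(N)}.
\label{one}
\end{equation}

\emph{Large eigenvalues.} If $\lambda_1$ has the largest modulus, then $\phi(\lambda_1)\le\ln|2\lambda_1|-V_N(\lambda_1)$. By (A) there are $\eta>0$ and $R>\max(2,|a|,|b|)$ such that this is at most $-\eta\ln|\lambda_1|$ whenever $|\lambda_1|\ge R$. Integrating the bound (\ref{one}) and summing over the $N$ labels, we get
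\[
\Prob\bigl(\max_i|\lambda_i|>r\bigr)\le r^{-\beta\eta N/2}\quad\text{for all }r\ge R.
\]
This bounds the moments. It also lets us restrict attention to configurations in the compact interval $J=I\cap[-R,R]$.

\emph{The empirical measure.} Put $Q(\lambda,\mu)=V(\lambda)+V(\mu)-\ln|\lambda-\mu|$. For probability measures $m$ on $J$ define $E(m)=\iint Q\,dm\,dm$ and $E_M(m)=\iint\min(Q,M)\,dm\,dm$. The functionals $E_M$ are weakly continuous and increase to $E$. If $E(m)$ is finite and $m\neq\rho$, then by (B) and (ii)
\[
E(m)-E(\rho)=2\int(V-U)\,dm-\iint\ln|\lambda-\mu|\,d(m-\rho)\,d(m-\rho)>0.
\]
Let $\mathcal N$ be a weakly open neighborhood of $\rho$. Its complement is compact and is covered by the increasing open sets $\{E_M>E(\rho)+1/M\}$, so it lies in one of them. Now
\[
W=\tfrac12\sum_{i\ne j}Q(\lambda_i,\lambda_j)+\sum_iV(\lambda_i)+o(N^2),
\]
and $V$ is bounded below. Hence $m_N\notin\mathcal N$ implies $W\ge\frac12N^2[E(\rho)+1/M]-o(N^2)$. On the other hand, Jensen's inequality for the density $\prod_i\rho(\lambda_i)$, with $\int\rho\ln\rho<\infty$, gives $\ln\int_{I^N}e^{-\beta W}\ge-\frac12\beta N^2E(\rho)-o(N^2)$. So the configurations in $J$ with $m_N\notin\mathcal N$ have probability at most $e^{-\beta N^2/2M+o(N^2)}$.

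\emph{Outliers.} Let $D$ be the set of points of $J$ at distance at least $\delta/2$ from $[a,b]$. By (B) and compactness, $V-U\ge4c$ on $D$ for some $c>0$. Let $L(x)=\max(\ln|x|,-M)$. By Dini's theorem we can choose a new $M$ so that $\int d\mu\,\rho(\mu)L(\lambda-\mu)\le U(\lambda)+c$ on $J$. By uniform continuity of $L$ we can then choose $\mathcal N$ so that $\int L(\lambda-\mu)\,dm(\mu)\le U(\lambda)+2c$ for all $m\in\mathcal N$ and $\lambda\in J$. If $m_N\in\mathcal N$ and $\lambda_1\in D$, it follows that
\[
\phi(\lambda_1)\le U(\lambda_1)+2c+M/N-V_N(\lambda_1)\le-c.
\]
By the bound (\ref{one}), the probability that $m_N\in\mathcal N$ and some eigenvalue lies in $D$ is at most $e^{-\beta cN+o(N)}$.

Finally, restore the ordering. The distribution function $H$ of $\rho$ is continuous. So for any $\varepsilon>0$ we may shrink $\mathcal N$ until $m_N\in\mathcal N$ implies $|H(\lambda_i)-i/N|\le\varepsilon$ for all $i$. On $[a,b]$ the function $H$ has a uniformly continuous inverse. For small $\varepsilon$, the point of $[a,b]$ nearest to $\lambda_i$ is thus within $\delta/2$ of $\gamma_i$. If moreover no eigenvalue lies in $D$, then $|\lambda_i-\gamma_i|\le\delta$ for all $i$. This proves Eq.~(\ref{lln}).

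\end{document}
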